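# Rank Estimation in Inductive Matrix Completion: Matching Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In inductive matrix completion (IMC), a low rank matrix has its columns and rows in known subspaces of dimensions $d_1\ge d_2$. Zilber and Nadler gave a rank estimator whose guarantee requires at least order $d_1d_2\log n$ observed entries. We determine how far this can be improved for uniformly random side information, rank at most $r$, condition number at most a constant $\kappa>1$, and a sufficiently large ambient dimension. We show that (i) a spectral estimator finds the exact rank from $O(\min\{r\sqrt{d_1d_2},\,r^2d_2\})$ entries; (ii) a cumulant estimator finds it from $r^{(\gamma+o(1))\log r}$ entries, regardless of the dimensions, where $\gamma=2/\log\frac{\kappa+1}{\kappa-1}$; and (iii) no estimator beats the better of the two, even on noiseless data. The lower bound matches (i) up to a constant factor and matches the constant $\gamma$ in (ii). For $d_1=d_2=d$, finding the rank becomes as costly as completing the matrix at $\log r\approx\sqrt{(\log d)/\gamma}$.

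## 1 Introduction

In inductive matrix completion, one observes a few entries of $X^*=AM^*B^\top\in\mathbb R^{n_1\times n_2}$. The side information matrices $A\in\mathbb R^{n_1\times d_1}$ and $B\in\mathbb R^{n_2\times d_2}$ are known, and $M^*$ is unknown and of low rank. Factorization methods for this problem take the rank as an input, so it must first be estimated.

Zilber and Nadler [ZN22, Theorem 4.1] gave the first guarantee for this step. For $\mu$-incoherent $A,B$, it asks for at least order $\mu^2d_1d_2\log n$ entries, where $n=\max\{n_1,n_2\}$. That many entries determine $M^*$ even if it has full rank. Since the rank is a single integer, one might expect it to be much cheaper than the matrix.

For worst-case incoherent features, a simple example shows that order $\mu^2d_1d_2$ is necessary (Remark 2.1). The example says nothing about typical features, such as the random ones in the simulations of [ZN22]. We answer the question for those features. The results are listed in Table 1.

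| Result | Features | Number of entries |
|---|---|---|
| Spectral gap estimator [ZN22] | $\mu$-incoherent | $\mu^2d_1d_2\log n$, times a spectral factor |
| Recovering $M^*$ first [CZ15, RSB15] | Gaussian | $rd_1$ |
| Cumulant estimator (Theorem 4.1) | uniformly random | $r^{\gamma\log r+O(1)}$ |
| Spectral estimator (Theorem 4.2) | uniformly random | $\min\{r\sqrt{d_1d_2},\,r^2d_2\}$ |
| Lower bound (Theorem 5.1) | uniformly random | $\min\{r\sqrt{d_1d_2},\,r^2d_2,\,r^{\gamma\log r-O(\log\log r)}\}$ |

*Table 1: Sample sizes for finding the rank, up to factors that depend on $\kappa$.*

Our first result is that a small rank can be found from a number of entries that depends on none of $n_1,n_2,d_1,d_2$. Second, when $d_1\gg d_2$, every rank can be found well below the number of degrees of freedom of $M^*$.

The third and main result is a matching lower bound. It holds for estimators of unlimited running time, with no noise and no small singular values. Counting parameters cannot prove it, since only one integer is sought. We construct two distributions on well-conditioned matrices, of consecutive ranks, whose exact entries are statistically indistinguishable.

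**Notation.** The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$, the Euclidean norm is $\|\cdot\|$, and $\mathrm{TV}\in[0,1]$ is total variation distance. The condition number of a matrix is the ratio of its extreme nonzero singular values. We fix $\kappa>1$ and set
$$\rho=\rho(\kappa)=\frac{\kappa+1}{\kappa-1},\qquad \gamma=\gamma(\kappa)=\frac{2}{\log\rho}.$$
For large $\kappa$, $\gamma\approx\kappa$. Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $\kappa$ and may change between lines.

## 2 Problem Formulation

Let $3\le r\le d_2\le d_1$. Let $\mathcal M(r,\kappa)$ be the set of nonzero $d_1\times d_2$ matrices with rank at most $r$ and condition number at most $\kappa$. Fix $M^*\in\mathcal M(r,\kappa)$ and denote its rank by $r^*$.

As in the simulations of [ZN22], $A$ and $B$ are obtained by orthonormalizing the columns of independent standard Gaussian matrices. The set $\Omega\subseteq[n_1]\times[n_2]$ is an independent uniform subset of size $m$. An estimator, possibly randomized, receives $r,\kappa,A,B,\Omega$ and the exact entries of $X^*$ on $\Omega$. It does not know the scale of $M^*$.

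The *sample complexity* $m^*$ is the least $m$ for which some estimator outputs $r^*$ with probability at least $3/4$, for every $M^*\in\mathcal M(r,\kappa)$.

**Remark 2.1.** Incoherence alone permits little improvement on [ZN22], by the standard missing block argument. Let the columns of $A$ be normalized indicators of disjoint sets of size $n_1/(\mu d_1)$, and define $B$ likewise. Both are $\mu$-incoherent. The choices $M^*=e_1e_1^\top$ and $M^*=e_1e_1^\top+e_2e_2^\top$ give matrices $X^*$ that differ on a fraction $1/(\mu^2d_1d_2)$ of the entries. Success probability $3/4$ on both therefore requires $m\ge\mu^2d_1d_2/2$.

## 3 The Sample Complexity of Rank Estimation

The following theorem, proven in Appendix A, combines the results of Sections 4 and 5.

**Theorem 3.1.** *For every $\kappa>1$ there are $c,C>0$ such that, whenever $\min\{n_1,n_2\}\ge Cd_1^4$,*
$$c\min\Big\{r\sqrt{d_1d_2},\ r^2d_2,\ r^{\gamma\log r-C\log\log r}\Big\}\le m^*\le C\min\Big\{r\sqrt{d_1d_2},\ r^2d_2,\ r^{\gamma\log r+C}\Big\}.$$

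For illustration, let $d_1=d_2=d\to\infty$ and $\log r\sim\alpha\sqrt{(\log d)/\gamma}$. If $0<\alpha<1$, then $m^*=d^{\alpha^2+o(1)}$, which is too few entries to complete even a rank-one matrix. If $\alpha>1$, and for all larger ranks, then $m^*\asymp rd$. This is the order of the information limit $(2d-r)r$ for completion.

### 3.1 Reduction to rank-one measurements

In the *Gaussian model*, one observes
$$(a_k,b_k,y_k),\qquad y_k=a_k^\top M^*b_k,\qquad k=1,\dots,m, \tag{1}$$
where $a_k\sim\mathcal N(0,I_{d_1})$ and $b_k\sim\mathcal N(0,I_{d_2})$ are all independent. The next lemma, also proven in Appendix A, lets us work in this model from now on.

**Lemma 3.2.** *There is an absolute constant $C$ with the following property. If $\min\{n_1,n_2\}\ge Cm(m+d_1)$, an estimator in either model gives an estimator in the other whose success probability is smaller by at most $0.01$, for every $M^*$.*

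## 4 Rank Estimation Schemes

Let $x_1\ge\dots\ge x_{r^*}>0$ be the squared nonzero singular values of $M^*$, and let $p_j=\sum_ix_i^j$. By rotation invariance, each $y_k$ is distributed as $y=\sum_i\sqrt{x_i}\,g_ig_i'$, with independent standard normal $g_i,g_i'$. Hence $\mathbb Ee^{ty}=H(t^2)$ for small $t$, where
$$H(w)=\prod_i(1-x_iw)^{-1/2}=\sum_{j\ge0}h_jw^j,\qquad h_j=\frac{\mathbb Ey^{2j}}{(2j)!},\qquad \log H(w)=\sum_{j\ge1}\frac{p_j}{2j}w^j. \tag{2}$$

### 4.1 A dimension-free estimator

Let $K$ be the least even integer with $\rho^K\ge16r$. With $T_K$ the Chebyshev polynomial, set
$$Q(x)=T_K\Big(\frac{\kappa^2+1-2x}{\kappa^2-1}\Big)\Big/T_K\Big(\frac{\kappa^2+1}{\kappa^2-1}\Big)=1-\sum_{j=1}^KQ_jx^j .$$
The estimator uses only the observed values.

1. Compute $\hat h_j=\frac1{m(2j)!}\sum_ky_k^{2j}$ for $1\le j\le K$.
2. Let $\hat p_j$ be $2j$ times the coefficient of $w^j$ in $\log(1+\sum_{l=1}^K\hat h_lw^l)$.
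3. Maximize $\hat\Psi(s)=\sum_{j=1}^KQ_j\hat p_js^{-j}$ over $\hat p_1/(2\kappa^2r)\le s\le2\hat p_1$, and round the maximum to the nearest integer.

Its guarantee is proven in Appendix B.

**Theorem 4.1.** *In model (1), this estimator returns $r^*$ with probability at least $0.9$ if*
$$m\ge(160K)^2(33\kappa^2r)^{2K}=r^{\gamma\log r+O(1)}.$$

### 4.2 A spectral estimator

Split the sample into three equal parts. Divide all values $y_k$ by their root mean square on the first part. Then form two $d_2\times d_2$ matrices:

- $\hat R_1$ is the average of $\cos(y_k)(I-b_kb_k^\top)$ over the second part.
- $\hat R_2=\hat L^\top\hat L'$, where $\hat L$ and $\hat L'$ are the averages of $\sin(y_k)a_kb_k^\top$ over the second and third parts.

Take $\hat R=\hat R_1$ if $r^2d_2\le r\sqrt{d_1d_2}$, and $\hat R=\hat R_2$ otherwise. Output the number of singular values of $\hat R$ above $\|\hat R\|_2/(18\kappa^2)$. The bounded transforms of $y_k$ preserve the rank and avoid logarithmic losses. The following is proven in Appendix C.

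**Theorem 4.2.** *In model (1), this estimator returns $r^*$ with probability at least $0.9$ if $m\ge C\min\{r\sqrt{d_1d_2},\,r^2d_2\}$.*

## 5 Lower Bound

**Theorem 5.1.** *In model (1), suppose that*
$$m\le c\min\{r\sqrt{d_1d_2},\ r^2d_2,\ r^{\gamma\log r-C\log\log r}\}.$$
*Then every estimator has success probability at most $0.6$ on some $M^*\in\mathcal M(r,\kappa)$.*

The hard instances are the endpoints of a path of random matrices,
$$M(t)=\frac1{\sqrt{d_1d_2}}\Big(\sum_{i=0}^N\sqrt{x_i(t)}\,u_iv_i^\top+UV^\top\Big),\qquad 0\le t\le1. \tag{3}$$
Here $u_i\in\mathbb R^{d_1}$, $v_i\in\mathbb R^{d_2}$, $U\in\mathbb R^{d_1\times N}$ and $V\in\mathbb R^{d_2\times N}$ have independent standard normal entries. The weights $x_i(t)$ are deterministic. We take $x_0(t)=t$ and keep the others positive, so that $M(0)$ has rank $2N$ and $M(1)$ has rank $2N+1$.

**Proposition 5.2.** *There are $\epsilon,C,N_0>0$, depending only on $\kappa$, such that the following holds. Let $\kappa_0\in[\sqrt\kappa,\kappa]$, $N\ge N_0$, $2N+1\le d_2$, and*
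$$1\le m\le\min\{\epsilon N\sqrt{d_1d_2},\ \epsilon^2N^2d_2,\ N^{\gamma(\kappa_0)\log N-C\log\log N}\}. \tag{4}$$
*Then there are weights $x_1(t),\dots,x_N(t)\in[1,\kappa_0^2]$ for which the laws of the data (1) under $M^*=M(0)$ and $M^*=M(1)$ are at total variation distance at most $0.05$.*

The proposition is proven in Appendix D, and Theorem 5.1 is deduced in Appendix E. The argument has three steps.

First, although the data are exact, the term $UV^\top$ supplies independent Gaussian noise of variance of order $N$. Second, we move the weights so that their first $K\approx\log N/\log\rho(\kappa_0)$ power sums stay fixed. This cancels the first $K$ terms in the derivative of the law of the data. Third, the remaining terms are controlled by trace moments of a complex random matrix. A direct bound on these loses a power of the dimension. We avoid the loss by showing that, apart from one explicit term, the moments can only increase when $m,d_1,d_2$ are scaled down together.

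### 5.1 Comparison to prior art

**Rank estimation in IMC.** The estimator of [ZN22] damps the $i$-th spectral gap at the level $D\sigma_1\sqrt i$, and its simulations use $D=(\sqrt{d_1d_2}/m)^{1/2}$. For a well-conditioned matrix, $\sigma_r$ reaches this level at $m\asymp r\sqrt{d_1d_2}$. Thus that empirical choice has the optimal scale whenever the first term in Theorem 3.1 is the smallest. The guarantee of [ZN22] covers noise, approximate low rank and arbitrary incoherent features, which our upper bounds do not.

**Recovering the matrix.** In model (1), $O(rd_1)$ measurements suffice for efficient recovery [CZ15]; see [RSB15] for the information limit. For general incoherent features and incoherent $X^*$, Yang and Ma [YM26] recover the matrix from order $r^2d_1\log n$ entries. Lower bounds for recovery do not apply to rank estimation, as Theorem 4.1 shows.

**Spectra and ranks from few samples.** For ordinary matrix completion, Saade, Krzakala and Zdeborová [SKZ15] derived a threshold of order $r\sqrt{n_1n_2}$ for their spectral rank estimator by statistical physics methods. Khetan and Oh [KO19] estimate Schatten norms and an approximate rank below the completion threshold, without a matching lower bound for uniform sampling. Balcan et al. [BLWZ19] study rank testing when the queries can be chosen.

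**Techniques.** The pairing of Chebyshev approximation with moment matching follows Wu and Yang [WY19] on support size, and its use for spectra follows [KV17, KO19]. The matrix $\hat R_1$ is a version of principal Hessian directions [Li92]. The $\sqrt{d_1d_2}$ gain from a debiased Gram matrix is familiar from unbalanced matrix completion [MS18]. The Hermite and Wick expansions used below are classical.

## 6 Summary and Discussion

For random side information, we found the sample complexity of exact rank estimation up to a constant factor in its two dimension-dependent regimes. In the dimension-free regime we found the leading constant of its logarithm, and a gap of $r^{O(\log\log r)}$ remains.

The lower bound extends to any model that contains the exact noiseless one, including models with bounded errors or approximate low rank. The cumulant estimator, in contrast, relies on rotation invariance, and its stated sample size is too large for practical use. Its role is to show that the third term of the lower bound is real.

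We did not optimize the condition $\min\{n_1,n_2\}\ge Cd_1^4$, which is used only in Lemma 3.2. Smaller ambient dimensions, and condition numbers that grow with $r$, are not treated here.

## References

- [ALPT11] R. Adamczak, A. Litvak, A. Pajor, N. Tomczak-Jaegermann. Restricted isometry property of matrices with independent columns and neighborly polytopes by random sampling. *Constr. Approx.*, 2011. Numbering as in arXiv:0904.4723.
- [BLWZ19] M.-F. Balcan, Y. Li, D. Woodruff, H. Zhang. Testing matrix rank, optimally. *SODA*, 2019.
- [CZ15] T. Cai, A. Zhang. ROP: Matrix recovery via rank-one projections. *Ann. Statist.*, 2015.
- [JM19] T. Jiang, Y. Ma. Distances between random orthogonal matrices and independent normals. *Trans. AMS*, 2019. arXiv:1704.05205.
- [KO19] A. Khetan, S. Oh. Spectrum estimation from a few entries. *JMLR*, 2019. arXiv:1703.06327.
- [KV17] W. Kong, G. Valiant. Spectrum estimation from samples. *Ann. Statist.*, 2017.
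- [Li92] K.-C. Li. On principal Hessian directions for data visualization and dimension reduction. *JASA*, 1992.
- [MS18] A. Montanari, N. Sun. Spectral algorithms for tensor completion. *CPAM*, 2018.
- [RSB15] E. Riegler, D. Stotz, H. Bölcskei. Information-theoretic limits of matrix completion. arXiv:1504.04970.
- [SKZ15] A. Saade, F. Krzakala, L. Zdeborová. Matrix completion from fewer entries: Spectral detectability and rank estimation. *NeurIPS*, 2015.
- [Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- [WY19] Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 2019.
- [YM26] Y. Yang, C. Ma. Sample-efficient inductive matrix completion with noise and inexact side-information. arXiv:2605.17189.
- [ZN22] P. Zilber, B. Nadler. Inductive matrix completion: No bad local minima and a fast algorithm. arXiv:2201.13052.

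---

**Standard tools.** The appendices use Bernstein's inequality for subexponential variables, net arguments and Gaussian concentration [Ver18]. We also use the following bound for a standard Gaussian $d\times l$ matrix with $l\le d$: with probability at least $1-2e^{-s^2/2}$,
$$\text{all its singular values lie in }[\sqrt d-\sqrt l-s,\ \sqrt d+\sqrt l+s]. \tag{5}$$
For a random matrix or scalar $Z$, write $\|Z\|_{L^q}=(\mathbb E\|Z\|_2^q)^{1/q}$.

## A Proof of Lemma 3.2 and Theorem 3.1

*Proof of Lemma 3.2.* List $\Omega$ in random order as $(i_k,j_k)$, and put $a_k=\sqrt{n_1}A^\top e_{i_k}$ and $b_k=\sqrt{n_2}B^\top e_{j_k}$. Then $\sqrt{n_1n_2}X^*_{i_kj_k}=a_k^\top M^*b_k$.

Two sampled entries share a row or column with probability at most $m^2/\min\{n_1,n_2\}$. Otherwise, the $a_k$ and the $b_k$ form rescaled blocks of two independent Haar orthogonal matrices. By [JM19, Theorem 1], $\sqrt n$ times a $p\times q$ block of a Haar orthogonal $n\times n$ matrix approaches a standard Gaussian matrix in total variation whenever $pq/n\to0$. For large $C$, the law of $(a_k,b_k)_{k\le m}$ is therefore within $0.01$ of its law in (1).

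The values $y_k$ are the same function of these vectors in both models. Given these vectors, the law of $(A,B,\Omega)$ does not depend on $M^*$, so an estimator can simulate it. ∎

*Proof of Theorem 3.1.* Both bounds are $O(d_1^2)$, so Lemma 3.2 applies at all relevant sample sizes. Theorems 4.1 and 4.2 give success probability at least $0.89$ at the upper bound. Theorem 5.1 limits it to $0.61$ up to the lower bound. ∎

## B Proof of Theorem 4.1 (Cumulant Estimator)

The denominator of $Q$ equals $(\rho^K+\rho^{-K})/2\ge8r$. Hence $|Q|\le1/(8r)$ on $[1,\kappa^2]$. Since $K$ is even, also $Q\ge-1/(8r)$ on $\mathbb R$. The function
$$\Psi(s)=\sum_{j=1}^KQ_jp_js^{-j}=\sum_{i=1}^{r^*}\big(1-Q(x_i/s)\big)$$
thus satisfies
$$\Psi(s)\le r^*+\tfrac18\ \text{ for all }s>0,\qquad \Psi(x_{r^*})\ge r^*-\tfrac18. \tag{6}$$
All roots of $Q$ lie in $[1,\kappa^2]$ and $Q(0)=1$, so $|Q_j|\le\binom Kj$.

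The estimator is scale invariant, so assume $p_1=1$. Then $p_j\le1$, and (2) gives $h_j\le1$ by comparison with the coefficients of $(1-w)^{-1}$. Consequently,
$$\operatorname{Var}\hat h_j\le\binom{4j}{2j}\frac{h_{2j}}m\le\frac{16^j}m.$$
Let $\eta=\sum_{j=1}^K8^{-j}|\hat h_j-h_j|$. Then $\mathbb E\eta\le m^{-1/2}$, so with probability at least $0.9$ we have $\eta\le10m^{-1/2}\le1/64$. Assume this event.

Put $\tilde H(w)=H(w)+\sum_{j=1}^K(\hat h_j-h_j)w^j$. On the disc $|w|\le1/8$ we have $|H|\ge e^{-1/16}$ and $|\tilde H-H|\le\eta$. Hence $\log(\tilde H/H)$ is analytic there, with modulus at most $2\eta$. For $j\le K$, its $j$-th coefficient is $(\hat p_j-p_j)/(2j)$. Cauchy's estimate gives
$$|\hat p_j-p_j|\le4j8^j\eta.$$

In particular $\hat p_1\in[1/2,3/2]$. The search interval therefore contains $x_{r^*}\in[1/(\kappa^2r),1]$, and all its points satisfy $s\ge1/(4\kappa^2r)$. On this interval,
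$$|\hat\Psi(s)-\Psi(s)|\le4K\eta\,(1+32\kappa^2r)^K\le\tfrac14 .$$
By (6), the maximum of $\hat\Psi$ is within $3/8$ of $r^*$. Finally, $K=\log r/\log\rho+O(1)$ gives the stated order of $m$. ∎

## C Proof of Theorem 4.2 (Spectral Estimator)

Write $m$ for the size of one part. We have $\mathbb Ey^2=p_1$ and $\mathbb Ey^4\le24p_1^2$. By Chebyshev's inequality, with probability at least $0.99$ the rescaled matrix, denoted $M$, has $1/2\le p_1\le2$. Condition on such a first part.

Let $\phi=\det(I+M^\top M)^{-1/2}\in[e^{-1},1]$. Integrating over $a$ and then over $b$ gives
$$R_1:=\mathbb E\hat R_1=\phi\,M^\top M(I+M^\top M)^{-1},\qquad L:=\mathbb E\hat L=\phi\,M(I+M^\top M)^{-1}.$$
Both $R_1$ and $R_2=L^\top L$ have rank $r^*$, condition number at most $9\kappa^2$, and norm at least $c/r$. By Weyl's inequality, the estimator based on $\hat R_l$ is correct if
$$\|\hat R_l-R_l\|_2\le\|R_l\|_2/(40\kappa^2). \tag{7}$$

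Tested against fixed unit vectors, the summands of $\hat R_1$ and $\hat L$ have bounded subexponential norms. Let $\Delta=\hat L-L$ and $\Delta'=\hat L'-L$. For $m\ge d_2$ and any fixed orthogonal projection $\Pi$ of rank at most $d_2$, Bernstein's inequality and a net argument give
$$\|\hat R_1-R_1\|_2\le C\sqrt{d_2/m},\qquad \|\Pi\Delta\|_2\le C\sqrt{d_2/m}, \tag{8}$$
each with probability at least $0.99$. The same holds for $\Delta'$. The first bound yields (7) for $l=1$ when $m\ge Cr^2d_2$.

For $l=2$, let $\Pi$ project onto the column space of $M$. The vectors $(I-\Pi)a_k$ are independent of all the pairs $(y_k,b_k)$. Given these pairs, $(I-\Pi)\Delta$ is distributed as $(I-\Pi)G\Sigma^{1/2}$, where $G$ is a standard Gaussian $d_1\times d_2$ matrix and $\Sigma=m^{-2}\sum_k\sin^2(y_k)b_kb_k^\top$. By (5) and (8), $\|\Delta\|_2\le C\sqrt{d_1/m}$ with probability at least $0.97$.

Now write $\hat R_2-R_2=\Delta^\top L+L^\top\Delta'+\Delta^\top\Delta'$. Apply (8) to the first two terms with $\Pi$ as above. Apply it to the last term conditionally on $\Delta$, using the projection onto the column space of $\Delta$. With total probability at least $0.9$,
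$$\|\hat R_2-R_2\|_2\le C\Big(\|L\|_2\sqrt{d_2/m}+\sqrt{d_1d_2}/m\Big).$$
Since $\|R_2\|_2=\|L\|_2^2\ge c/r$ and $d_2\le\sqrt{d_1d_2}$, this gives (7) when $m\ge Cr\sqrt{d_1d_2}$. ∎

## D Proof of Proposition 5.2 (Indistinguishability)

### D.1 A path with constant power sums

Write $\rho_0=\rho(\kappa_0)$. All constants below are uniform over $\kappa_0\in[\sqrt\kappa,\kappa]$.

**Lemma D.1.** *There is $C_1=C_1(\kappa)$ with the following property. If $K\ge2$ and $N\ge C_1K^3\rho_0^K$, there are continuously differentiable weights on $[0,1]$ with $x_0(t)=t$, with $x_i(t)\in[1,\kappa_0^2]$ for $1\le i\le N$, with all $|\dot x_i|\le1$, and with*
$$\sum_{i=0}^N\dot x_i\,x_i^{j-1}=0,\qquad j=1,\dots,K. \tag{9}$$

*Proof.* Let $\xi^0_1,\dots,\xi^0_K$ be the Chebyshev nodes of $[1,\kappa_0^2]$. Their distances from each other and from the endpoints are at least $g=c/K^2\le1$. For distinct nodes $\xi$, let
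$$\ell_l(t;\xi)=\prod_{l'\ne l}\frac{t-\xi_{l'}}{\xi_l-\xi_{l'}}$$
be the Lagrange basis polynomials. With $w=\lfloor N/K\rfloor$, consider
$$\dot\xi_l=-\ell_l(t;\xi)/w,\qquad \xi(0)=\xi^0 .$$

Under the map $x\mapsto(\kappa_0^2+1-2x)/(\kappa_0^2-1)$, the nodes go to the roots $s_l$ of $T_K$, and $0$ goes to a point $s_0\ge1+c$. Since $T_K(s_0)\le\rho_0^K$ and $|T_K'(s_l)|\ge K$,
$$|\ell_l(0;\xi^0)|=\frac{T_K(s_0)}{|T_K'(s_l)|(s_0-s_l)}\le\frac{C\rho_0^K}K.$$

Suppose $\max_l|\xi_l-\xi_l^0|\le g/(2K)$ and $t\in[0,1]$. Then all nodes lie in $[1,\kappa_0^2]$, and
$$|t-\xi_{l'}|\le(1+1/K)\xi^0_{l'},\qquad |\xi_l-\xi_{l'}|\ge(1-1/K)|\xi_l^0-\xi_{l'}^0|.$$
Thus $|\ell_l(t;\xi)|\le e^2|\ell_l(0;\xi^0)|$, and $|\dot\xi_l|\le C\rho_0^K/N<g/(2K)$ for large $C_1$. The solution therefore stays in this box and exists on all of $[0,1]$.

Assign the value $\xi_l(t)$ to $w$ of the weights for each $l$, and set the remaining $N-Kw$ weights to $1$. The left side of (9) becomes $t^{j-1}-\sum_l\xi_l^{j-1}\ell_l(t;\xi)$. This vanishes by Lagrange interpolation. ∎

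### D.2 Noise from exact observations

Let $\mathcal F=(a_k,b_k)_{k\le m}$ and $\tau=N/32$. Given $\mathcal F$ and $V$, the contribution of $UV^\top$ in (3) to $(y_1,\dots,y_m)$ is a centered Gaussian vector. Denote its covariance by $\Gamma$.

**Lemma D.2.** *Under the assumptions of Proposition 5.2, with $\epsilon$ small and $N_0$ large, $\Gamma\succeq\tau I$ with probability at least $0.98$.*

We use the following special case of [ALPT11, Theorem 3.3]. Let $Z_1,\dots,Z_m\in\mathbb R^D$ be independent and centered, with $\|\langle Z_k,\theta\rangle\|_{\psi_1}\le\psi$ for all unit $\theta$. If $m\le c(\psi)D$, their Gram matrix is at least $(D/2)I$ with probability at least
$$0.99-2\,\mathbb P\Big(\max_k\big|\|Z_k\|^2/D-1\big|\ge\tfrac14\Big). \tag{10}$$
In the notation of that theorem, this is the case $r=1$, $N=m$, $\theta'=1/4$, $K'=2$, with $K$ a large constant.

*Proof.* Let the columns of $O$ be an orthonormal basis of the column space of $V$. Since $N\le d_2/2$, (5) gives $VV^\top\succeq(d_2/16)OO^\top$ with probability $1-o(1)$ as $N\to\infty$. On this event,
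$$\theta^\top\Gamma\theta=\frac{\|\sum_k\theta_ka_kb_k^\top V\|_F^2}{d_1d_2}\ge\frac{\|\sum_k\theta_kZ_k\|_F^2}{16d_1},\qquad Z_k=a_k(O^\top b_k)^\top .$$

Given $V$, the $Z_k$ are independent outer products of standard Gaussian vectors, in dimension $D=Nd_1$. By (2), their unit marginals have bounded $\psi_1$ norms. By (4), $m\le\epsilon D$ and $\log m=O(\log^2N)$. Chi-square tails bound the probability in (10) by $4me^{-cN}=o(1)$. Hence, with probability at least $0.98$, the last display is at least $N\|\theta\|^2/32$ for all $\theta$. ∎

### D.3 Differentiating the law of the data

For $\theta\in\mathbb C^m$ define
$$W(\theta)=\frac1{\sqrt{d_1d_2}}\sum_k\theta_ka_kb_k^\top,\qquad S(\theta)=W(\theta)^\top W(\theta).$$
The transpose involves no conjugation. Let $z\in\mathbb C^m$ be independent of $\mathcal F$, with independent circular complex Gaussian entries and $\mathbb E|z_k|^2=1$. Set
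$$F_j(m,d_1,d_2)=\mathbb E\,\big|\operatorname{Tr}S(z)^j\big|^2,$$
where the expectation is over both $z$ and $\mathcal F$.

Let $P_t$ be the law of $(y_1,\dots,y_m)$ given $\mathcal F$ under (3), with the contribution of $UV^\top$ replaced by independent $\mathcal N(0,\tau I)$ noise.

**Lemma D.3.** *For the path of Lemma D.1 and every integer $J>K$,*
$$\mathbb E\,\mathrm{TV}(P_0,P_1)\le N\sum_{j=K+1}^{J-1}\Big(\frac{\kappa^2}\tau\Big)^j\sqrt{F_j(m,d_1,d_2)}+2Nm\Big(\frac{\kappa^2}\tau\|S(z)\|_{L^{2J}}\Big)^J .$$

*Proof.* For a function $\Phi$ on $\mathbb R^m$, let $\|\Phi\|_*$ be the $L^1$ norm of its inverse Fourier transform. Multiplying by a characteristic function does not increase this norm.

Let $f=\sum_\alpha f_\alpha\theta^\alpha$ be homogeneous of degree $2j$. The inverse transform of $fe^{-\tau\|\theta\|^2/2}$ is the $\mathcal N(0,\tau I)$ density times $(-\tau)^{-j}\sum_\alpha f_\alpha\mathrm{He}_\alpha(y/\sqrt\tau)$, where $\mathrm{He}_\alpha$ are the Hermite polynomials. Their orthogonality and the Cauchy–Schwarz inequality give
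$$\big\|fe^{-\tau\|\theta\|^2/2}\big\|_*\le\tau^{-j}\Big(\sum_\alpha\alpha!\,|f_\alpha|^2\Big)^{1/2}=\tau^{-j}\big(\mathbb E_z|f(z)|^2\big)^{1/2}. \tag{11}$$

Fix $\mathcal F$, and write $S=S(\theta)$ for real $\theta$. Integrating over $u_i,v_i$ shows that $P_t$ has characteristic function
$$\Phi_t(\theta)=e^{-\tau\|\theta\|^2/2}\prod_{i=0}^N\det(I+x_iS)^{-1/2}.$$
Thus $\partial_t\Phi_t=-\frac12\sum_i\dot x_i\operatorname{Tr}[S(I+x_iS)^{-1}]\,\Phi_t$. Insert the identity
$$S(I+xS)^{-1}=\sum_{j=1}^{J-1}(-x)^{j-1}S^j+(-x)^{J-1}S^J(I+xS)^{-1}.$$
By (9), the terms with $j\le K$ cancel after summing over $i$. For $K<j<J$, (11) gives
$$\|\operatorname{Tr}(S^j)\Phi_t\|_*\le\tau^{-j}\big(\mathbb E_z|\operatorname{Tr}S(z)^j|^2\big)^{1/2}.$$

For the remainder, let $u,v$ be independent standard Gaussian vectors. Then
$$\operatorname{Tr}[S^J(I+xS)^{-1}]\det(I+xS)^{-1/2}=\mathbb E_{u,v}\big[v^\top S^Jv\;e^{\mathrm i\sqrt x\,u^\top W(\theta)v}\big].$$
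For fixed $u,v$, the exponential is the characteristic function of a point mass, and $v^\top S^Jv$ is homogeneous of degree $2J$ in $\theta$. Let $\Pi$ project onto the span of the $b_k$. We have $|v^\top S(z)^Jv|\le\|\Pi v\|^2\|S(z)\|_2^J$ and $\mathbb E_v\|\Pi v\|^2\le m$. So (11) yields
$$\big\|\operatorname{Tr}[S^J(I+x_iS)^{-1}]\,\Phi_t\big\|_*\le m\,\tau^{-J}\big(\mathbb E_z\|S(z)\|_2^{2J}\big)^{1/2}.$$

Finally, $2\,\mathrm{TV}(P_0,P_1)\le\int_0^1\|\partial_t\Phi_t\|_*\,dt$. The factor $e^{-\tau\|\theta\|^2/2}$ justifies all exchanges of integrals with Fourier inversion. Sum the bounds using $|\dot x_i|\le1$ and $0\le x_i\le\kappa^2$, and average over $\mathcal F$ using Jensen's inequality. ∎

### D.4 Two moment bounds

**Lemma D.4.** *For $m\ge1$ and $2\le q\le d_2\le d_1$, and an absolute constant $C$,*
$$\|S(z)\|_{L^q}\le C\Big(\frac m{\sqrt{d_1d_2}}+\sqrt{\frac m{d_2}}+q+\log m\Big).$$

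*Proof.* Let $g_k$ be independent standard Gaussian vectors of dimension at most $d$, let $w_k\in\mathbb C$, and let $q\le d$. Bernstein's inequality and a net argument, applied to real and imaginary parts, give
$$\Big\|\sum_kw_k(g_kg_k^\top-I)\Big\|_{L^q}\le C\big(\sqrt d\,\|w\|+d\,\|w\|_\infty\big). \tag{12}$$

Let $G\in\mathbb C^{m\times d_2}$ have rows $z_kb_k^\top/\sqrt{d_2}$, and let $\tilde A$ have rows $a_k^\top$. Then $S(z)=G^\top(\tilde A\tilde A^\top/d_1)G$. The real and imaginary parts of the columns of $G$ span a real subspace of dimension at most $2d_2$. Given $G$, apply (12) to the projections of the $d_1$ columns of $\tilde A$ onto this subspace, with weights $1/d_1$. This gives
$$\|S(z)\|_{L^q}\le\|G^\top G\|_{L^q}+C\sqrt{d_2/d_1}\,\|G^*G\|_{L^q}.$$

Here $G^\top G=d_2^{-1}\sum_kz_k^2b_kb_k^\top$ and $G^*G=d_2^{-1}\sum_k|z_k|^2b_kb_k^\top$. Since $\mathbb Ez_k^2=0$, Bernstein's inequality gives $\|\sum_kz_k^2\|_{L^q}\le C(\sqrt{qm}+q)$. By Gaussian concentration, the $L^q$ norms of
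$$\sum_k|z_k|^2,\qquad \Big(\sum_k|z_k|^4\Big)^{1/2},\qquad \max_k|z_k|^2$$
are at most $C(m+q)$, $C(\sqrt m+q)$ and $C(\log m+q)$, respectively. Applying (12) conditionally on $z$, and writing $\Lambda=\sqrt{m/d_2}+q+\log m$, we get
$$\|G^\top G\|_{L^q}\le C\Lambda,\qquad \|G^*G\|_{L^q}\le C(m/d_2+\Lambda).$$
The lemma follows. ∎

Passing from the norm to the trace costs a factor $d_2$, which may be superpolynomial in $N$. The next lemma reduces this factor to $N$.

**Lemma D.5.** *Let $\lambda\ge1$, and let $m',d_1',d_2'$ be positive integers with $m'\ge m/\lambda$ and $d_i'\le d_i/\lambda$. Then*
$$F_j(m,d_1,d_2)\le(2j)!\,m+F_j(m',d_1',d_2').$$

*Proof.* We have
$$\operatorname{Tr}S(z)^j=(d_1d_2)^{-j}\sum_{k_1,\dots,k_{2j}}z_{k_1}\cdots z_{k_{2j}}\langle a_{k_1},a_{k_2}\rangle\langle b_{k_2},b_{k_3}\rangle\cdots\langle b_{k_{2j}},b_{k_1}\rangle .$$
Multiplying by the conjugate gives $4j$ positions, in two copies of $2j$. The inner products of the $a$'s and of the $b$'s define perfect matchings $\alpha$ and $\beta$ of these positions. Write $\operatorname{cyc}(\sigma,\pi)$ for the number of cycles in the union of two perfect matchings, counting a common pair as a cycle. Then $\operatorname{cyc}(\alpha,\beta)=2$, with one cycle per copy.

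Wick's formula gives
$$F_j(m,d_1,d_2)=\sum_{\pi_a,\pi_b,\pi_z}m^{\nu}\,d_1^{-e_a}d_2^{-e_b}. \tag{13}$$
Here $\pi_a,\pi_b$ range over all perfect matchings, and $\pi_z$ over those in which every pair joins the two copies. The exponent $\nu$ is the number of connected components of $\pi_a\cup\pi_b\cup\pi_z$, and
$$e_a=2j-\operatorname{cyc}(\alpha,\pi_a),\qquad e_b=2j-\operatorname{cyc}(\beta,\pi_b).$$

Put $e=e_a+e_b$. If $e=0$, then $\pi_a=\alpha$, $\pi_b=\beta$ and $\nu=1$. These terms contribute $(2j)!\,m$. We claim that
$$\nu\le e\quad\text{whenever } e\ge1. \tag{14}$$

To *insert* a new pair $\{s,s'\}$ into a matching $\sigma$, replace $\{s,\sigma(s)\}$ and $\{s',\sigma(s')\}$ by $\{s,s'\}$ and $\{\sigma(s),\sigma(s')\}$. For any matching $\pi$, this changes $\operatorname{cyc}(\sigma,\pi)$ by at most one. The count rises by one if $\{s,s'\}\in\pi$. It falls by one if $s,s'$ lie on different cycles.

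Inserting missing pairs of $\pi_a$, in any order, therefore turns $\alpha$ into $\pi_a$ in exactly $e_a$ steps. Likewise, $\beta$ turns into $\pi_b$ in $e_b$ steps. Track the number of cycles formed by the two evolving matchings. There are two cases.

- Some pair of $\pi_a$ or $\pi_b$ joins the two copies. Insert it first, so that the count falls to one. Then $\nu\le\operatorname{cyc}(\pi_a,\pi_b)\le1+(e-1)=e$.
- No such pair exists. Every insertion then takes place within one copy. Some copy undergoes at most $\lfloor e/2\rfloor$ insertions and ends with at most $1+\lfloor e/2\rfloor$ cycles. Because of $\pi_z$, every component meets this copy. Hence $\nu\le1+\lfloor e/2\rfloor\le e$.

This proves (14). Each term with $e\ge1$ thus satisfies
$$m^\nu d_1^{-e_a}d_2^{-e_b}\le\lambda^{\nu-e}(m')^\nu(d_1')^{-e_a}(d_2')^{-e_b}\le(m')^\nu(d_1')^{-e_a}(d_2')^{-e_b}.$$
All terms in (13) are positive, so summing proves the lemma. ∎

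### D.5 Proof of Proposition 5.2

Let $K$ be the largest integer with $C_1K^3\rho_0^K\le N$, and use the path of Lemma D.1. For large $N$,
$$K=\frac{\log N-O(\log\log N)}{\log\rho_0}\ge c\log N. \tag{15}$$
Set $J=K+1+\lceil\log_2m\rceil$. By (4), $J=O(\log^2N)$.

Reveal $V$ along with the data, which can only increase the distance. On the event $\Gamma\succeq\tau I$, the conditional law of the values is $P_t$ convolved with $\mathcal N(0,\Gamma-\tau I)$. Convolution does not increase total variation. By Lemma D.2, the distance in the proposition is at most $0.02+\mathbb E\,\mathrm{TV}(P_0,P_1)$.

Apply Lemma D.5 with
$$\lambda=d_2/N,\qquad d_2'=N,\qquad d_1'=\lfloor d_1/\lambda\rfloor\ge N,\qquad m'=\lceil m/\lambda\rceil\le m.$$
By (4), $m'/\sqrt{d_1'd_2'}\le2\epsilon N+1$ and $m'/d_2'\le\epsilon^2N^2+1$. Take $N$ large in terms of $\epsilon$ and $\kappa$, so that $2J+\log m\le\epsilon N\le N$. For both the original and the primed parameters, Lemma D.4 then gives
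$$\|S(z)\|_{L^{2j}}\le C_0\epsilon N\qquad(1\le j\le J),$$
with $C_0$ absolute. For the primed parameters, $|\operatorname{Tr}S^j|\le N\|S\|_2^j$. Hence
$$\sqrt{F_j(m,d_1,d_2)}\le\sqrt m\,(2J)^j+N(C_0\epsilon N)^j .$$

Put $\delta=32\kappa^2C_0\epsilon$ and $\omega=64\kappa^2J/N$. By (15), we can fix $\epsilon=\epsilon(\kappa)$ so that $\delta\le1/2$ and $\delta^K\le N^{-3}$. For large $N$, also $\omega\le1/2$. Lemma D.3 now gives
$$\mathbb E\,\mathrm{TV}(P_0,P_1)\le N\sum_{j>K}\big(\sqrt m\,\omega^j+N\delta^j\big)+2Nm\delta^J\le N\sqrt m\,\omega^K+\frac2N .$$

The first term is at most $1/N$ if $m\le N^{-4}\omega^{-2K}$. By (15),
$$\log(N^{-4}\omega^{-2K})=\gamma(\kappa_0)\log^2N-O(\log N\log\log N).$$
So this condition follows from (4) with $C$ large. The total distance is at most $0.02+3/N\le0.05$. ∎

## E Proof of Theorem 5.1 (Lower Bound)

If $m=0$, no estimator succeeds with probability above $1/2$ on both a rank-one and a rank-two matrix. For $r$ below any fixed $r_0(\kappa)$, a small $c$ forces $m=0$. We may therefore assume that $m\ge1$ and that $r$ is large.

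Set
$$N=\lfloor c_0r\rfloor,\qquad \zeta=2\sqrt{\frac{2N+1}{d_2}},\qquad \kappa_0=\kappa\Big(\frac{1-\zeta}{1+\zeta}\Big)^2 .$$
Since $r\le d_2$, we can choose $c_0=c_0(\kappa)\le1/3$ so that $\zeta<1$ and $\kappa_0\ge\sqrt\kappa$. Also $2N+1\le r$.

We check (4). Its first two bounds hold for small $c$. For the third, suppose first that $d_2\ge r^2$. Then $\zeta=O(r^{-1/2})$ and $\gamma(\kappa_0)=\gamma-O(r^{-1/2})$. Since $\log N=\log r-O(1)$, the bound follows from $m\le r^{\gamma\log r-C\log\log r}$ for large $C$. If instead $d_2<r^2$, then $m\le r^4$, and the bound holds for large $r$ because $\gamma(\kappa_0)\ge\gamma(\sqrt\kappa)>0$.

By (5), with probability at least $0.99$ all singular values of $[u_0,\dots,u_N,U]/\sqrt{d_1}$ and $[v_0,\dots,v_N,V]/\sqrt{d_2}$ lie in $[1-\zeta,1+\zeta]$. The same then holds after deleting their first columns. On this event, $M(0)$ and $M(1)$ have ranks $2N$ and $2N+1$, and condition numbers at most $\kappa_0(1+\zeta)^2/(1-\zeta)^2=\kappa$. Both belong to $\mathcal M(r,\kappa)$.

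Suppose an estimator succeeds with probability above $0.6$ on all of $\mathcal M(r,\kappa)$. It then outputs $2N+1$ with probability at least $0.594$ under $M(1)$, and at most $0.406$ under $M(0)$. The difference exceeds $0.05$, contradicting Proposition 5.2. ∎
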